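# A short proof of identification for finite mixtures with linearly independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite mixture with linearly independent components is determined, among all such mixtures, by the distribution of three conditionally i.i.d. measurements. We prove this by calculating one integral in two ways. The number of components, the densities, and the mixing proportions are obtained together, without eigenvalues, rank comparisons, or Kruskal's theorem. An approximate version of the calculation gives the convergence rates of the series estimator of Bonhomme, Jochmans, and Robin (2013), for a known number of components and under moment and smoothness conditions implied by theirs. Their assumption of simple eigenvalues is not needed.

*Keywords:* dual basis, finite mixture, identification, joint diagonalization, repeated measurements.

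## Introduction

Since Hall and Zhou (2003) it has been understood that repeated measurements can replace parametric restrictions in a mixture model. Bonhomme, Jochmans, and Robin (2013), henceforth BJR, base their analysis of the stationary case on two results. Their Theorem 1 says that three measurements identify a mixture whose components are linearly independent. Their Theorem 2 says that, under regularity conditions, a series estimator of the components converges at univariate rates. This paper gives simpler proofs of both.

Existing proofs of identification follow three routes. Allman et al. (2009) discretize the outcomes and apply the theorem of Kruskal (1977), for which Rhodes (2010) gives a concise proof. The second route is spectral; see Leurgans et al. (1993), Anandkumar et al. (2014), and Bonhomme et al. (2016a, 2016b). On this route BJR count the components by a rank, whiten a family of moment matrices, invoke the uniqueness of their joint diagonalization, and solve a linear system for the proportions. The third route compares ranks, and is the most elementary that we know of; see Vandermeulen and Scott (2019, Theorem 4.5) and, for arrays, Koiran and Oliveira (2025, Appendix B). Vandermeulen and Scott, whose argument is the closest to ours, first show that two observationally equivalent mixtures have equally many components and the same span. They then match the components by characterizing when a sum of rank-one operators has rank one, and finally match the weights.

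Our proof dispenses with these stages. Given two candidate mixtures, we weight the first measurement by a function that isolates a component of one, and the second measurement by a function that isolates a component *of the other*. A single term survives on each side. The resulting equation says that the two components are equal and have the same proportion.

The ingredients are old. Direct comparison of two decompositions goes back to Jennrich's argument in Harshman (1970) and to Harshman (1972). The isolating functions form a dual basis; Vandermeulen and Scott use such vectors, and they are the factors of BJR's tilt function. Evaluating a bilinear form from both sides is also how one shows that eigenvectors of a symmetric matrix with different eigenvalues are orthogonal. Our contribution is the observation that one dual function from each mixture is enough for the whole theorem.

The same comparison simplifies the proof of the rates. BJR derive influence functions for the whitening matrix and for the joint diagonalizer, drawing on Magnus (1985), Eaton and Tyler (1991), Bura and Pfeiffer (2008), and Bonhomme and Robin (2009), and they pass through an infeasible estimator. We replace these steps by one deterministic inequality, proved in full, for the same estimator.

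Section 1 proves identification and can be read on its own. Section 2 recalls the estimator and Section 3 states its rates. Two short appendices prove the rates.

## 1. Identification

Fix an integrable, almost everywhere positive weight $\rho$ on $[-1,1]$. Let $\{\chi_j, j\ge0\}$ be an orthonormal basis of $L^2_\rho$, the space with norm $\|h\|_2\equiv(\int h^2\rho)^{1/2}$. Functions that agree almost everywhere are regarded as equal.

A latent variable $x$ equals $k\in\{1,\dots,K\}$ with probability $\omega_k>0$. Given $x=k$, the measurements $y_1,\dots,y_T$, with $T\ge3$, are independent draws from a probability density $f_k\in L^2_\rho$. Write
$$b_{jk}\equiv\int\chi_jf_k\,\rho ,$$
and let $B$ be the $(I+1)\times K$ matrix of the $b_{ik}$ with $0\le i\le I$.

**Assumption 1 (rank).** *The integer $I$ can be, and is, chosen so that the columns of $B$ are linearly independent.*

This is BJR's rank condition. It is equivalent to linear independence of the $f_k$: the null spaces of $B$ decrease with $I$, so they stabilize, and by completeness their intersection is the set of linear relations among the $f_k$.

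Write $\langle p,g\rangle\equiv\int p(y)g(y)\,\mathrm dy$. Under Assumption 1 we can solve $B'v=e_k$, where $e_k$ is the $k$th unit vector. The function $p\equiv\rho\sum_{i=0}^Iv_i\chi_i$ then satisfies
$$\langle p,f_k\rangle=1,\qquad \langle p,f_m\rangle=0\quad(m\ne k).\tag{1.1}$$
We call $p$ a *selector* for $f_k$. By the Cauchy–Schwarz inequality, $pg$ is integrable for every $g\in L^2_\rho$.

**Theorem 1 (identification).** *Among mixtures that satisfy Assumption 1, the distribution of $(y_1,y_2,y_3)$ determines (i) the number $K$, (ii) the densities $f_k$, and (iii) the proportions $\omega_k$, the last two up to a common relabeling.*

*Proof.* Suppose that two such mixtures give the same joint density,
$$\sum_{m=1}^K\omega_m\,f_m(y_1)f_m(y_2)f_m(y_3)=\sum_{m=1}^L\nu_m\,g_m(y_1)g_m(y_2)g_m(y_3).\tag{1.2}$$
Fix $k$ and let $p$ be a selector for $f_k$ in the first mixture. Because $\sum_m\nu_m\langle p,g_m\rangle=\mathbb E[p(y_1)]=\omega_k>0$, there is an $\ell$ with $\langle p,g_\ell\rangle\ne0$. Let $q$ be a selector for $g_\ell$ in the second mixture.

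Multiply (1.2) by $p(y_1)q(y_2)$ and integrate over $y_1$ and $y_2$. The factor $p$ leaves one term on the left, and the factor $q$ leaves one term on the right:
$$\omega_k\langle q,f_k\rangle\,f_k=\nu_\ell\langle p,g_\ell\rangle\,g_\ell.\tag{1.3}$$
The coefficient on the right is nonzero, so $g_\ell$ is a multiple of $f_k$. Both integrate to one, so $g_\ell=f_k$. Both brackets in (1.3) therefore equal one, which gives $\nu_\ell=\omega_k$.

Thus every pair $(\omega_k,f_k)$ occurs among the pairs $(\nu_\ell,g_\ell)$, and conversely by symmetry. Linear independence rules out repetitions in either list. Hence $K=L$ and the lists agree up to order. $\square$

Three comments clarify the scope of the argument.

First, Assumption 1 need not be imposed on the second mixture if it has at most $K$ components. Integrating (1.2) against $p(y_1)$ alone, over $y_1$ and $y_2$, gives $\omega_kf_k=\sum_m\nu_m\langle p,g_m\rangle g_m$. The span of the $g_m$ thus has dimension at least $K$, so $L\le K$ forces them to be linearly independent. Some restriction on the second mixture is unavoidable, here as in BJR. For mixtures of the densities $(1+\theta y)/2$, the law of three measurements depends only on the first three moments of $\theta$. These moments are the same when $\theta=\pm\frac12$ with equal probabilities as when $\theta=-1,0,1$ with probabilities $\frac18,\frac34,\frac18$.

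Second, the proof uses no more information than BJR's. Put $\varphi\equiv\rho\cdot(\chi_0,\dots,\chi_I)'$ and
$$a\equiv\mathbb E[\varphi(y_1)],\qquad A_*\equiv\mathbb E[\varphi(y_1)\varphi(y_2)'],\qquad A_j\equiv\mathbb E[\varphi(y_1)\varphi(y_2)'\chi_j(y_3)\rho(y_3)].$$
If Assumption 1 holds for both mixtures at this $I$, we may take $p=v'\varphi$ and $q=w'\varphi$. Then $\mathbb E[p(y_1)]=v'a$, and the $j$th Fourier coefficient of either side of (1.3) is $v'A_jw$. It is therefore enough that the mixtures share $a$ and the $A_j$, in which only the index $j$ is unbounded.

Third, the proof establishes uniqueness without constructing the components. The validity of BJR's construction is the noise-free case of Lemma A.1 below, as we explain in Section 3.

## 2. Estimation

The estimator in this section is BJR's. Let $\Omega\equiv\operatorname{diag}[\omega_1,\dots,\omega_K]$ and $D_j\equiv\operatorname{diag}[b_{j1},\dots,b_{jK}]$. Conditional independence gives
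$$A_*=B\Omega B',\qquad A_j=B\Omega^{1/2}D_j\Omega^{1/2}B'.\tag{2.1}$$

We observe $N$ independent copies of $(y_1,\dots,y_T)$. As in BJR's asymptotic theory, $K$ is known and $I$ is fixed. Let $\widehat A_*$ and $\widehat A_j$ be the sample versions of $A_*$ and $A_j$, averaged over units and over all ordered pairs, respectively triples, of distinct measurements. These matrices are symmetric and unbiased.

Let the diagonal matrix $\widehat\Lambda$ hold the $K$ largest eigenvalues of $\widehat A_*$, and let the columns of $\widehat V$ be any corresponding orthonormal eigenvectors. Set
$$\widehat W\equiv\widehat\Lambda^{-1/2}\widehat V',\qquad\widehat C_j\equiv\widehat W\widehat A_j\widehat W'.$$
If these eigenvalues are not all positive, the estimator may be defined arbitrarily. Let $\widehat U$ be any minimizer, over orthogonal $K\times K$ matrices $U$, of the criterion of Cardoso and Souloumiac (1993),
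$$\sum_{i=0}^I\big\|\operatorname{off}[U'\widehat C_iU]\big\|^2.\tag{2.2}$$
Here $\operatorname{off}$ sets the diagonal to zero and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Denote the diagonal part of $\widehat U'\widehat C_j\widehat U$ by $\widehat D_j=\operatorname{diag}[\widehat b_{j1},\dots,\widehat b_{jK}]$. For a truncation point $J\ge1$, which may depend on $N$, the density estimator is
$$\widehat f_k\equiv\sum_{j=0}^J\widehat b_{jk}\chi_j .$$

## 3. Convergence rates

Write $\operatorname{Proj}_J[f_k]\equiv\sum_{j=0}^Jb_{jk}\chi_j$, and let $\|\cdot\|_\infty$ be the supremum norm. Two conditions control variance and bias.

**Assumption 2 (basis).** *There are a function $\pi$ and constants $\zeta_J$ such that $|\chi_j|\le\pi$ for all $j$, and $\sum_{j=0}^J\chi_j(y)^2\le\zeta_J^2$ for all $y$ and $J$.*

**Assumption 3 (moments and smoothness).** *Each $(\pi\rho)^2f_k$ is integrable and, for some $\beta>0$, each $f_k$ satisfies $\|\operatorname{Proj}_J[f_k]-f_k\|_\infty=O(J^{-\beta})$.*

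These conditions follow from BJR's Assumptions 2 and 3, which ask for a fourth moment where we ask for a second. We do not impose their Assumption 4, under which $A_*$ has no repeated nonzero eigenvalue.

**Theorem 2 (convergence rates).** *Suppose that Assumptions 1–3 hold, with $K$ known and $I$ fixed. The estimates of Section 2 can be labeled, in a way that may depend on the sample, so that for every $k$, as $N\to\infty$,*
$$\|\widehat f_k-f_k\|_2^2=O_P\big(J/N+J^{-2\beta}\big),\qquad\|\widehat f_k-f_k\|_\infty=O_P\big(\zeta_J\sqrt{J/N}+J^{-\beta}\big).$$

The proof, given in the appendices, parallels that of Theorem 1. Each $\widehat C_i$ with $i\le I$ has two approximate decompositions, one from the true mixture and one from the estimate. We multiply on the left by a vector that isolates an estimated component, and on the right by a vector that isolates a true one. This gives an approximate form of (1.3), which matches the two sets of components. Neither $\widehat W$ nor $\widehat U$ is required to converge, which is why repeated eigenvalues cause no difficulty.

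The bound obtained in this way, Lemma A.1, also recovers the constructive content of BJR's identification proof. By (2.1), $K=\operatorname{rank}[A_*]$. When the procedure of Section 2 is applied to the population matrices, the right side of (A.1) vanishes, so every $b_{jk}$ is returned exactly. The vector of proportions $\omega$ is then the unique solution of $B\omega=a$.

## Conclusion

For conditionally i.i.d. measurements with linearly independent components, identification follows from the single equation (1.3). One measurement isolates a component of the first candidate mixture, another isolates a component of the second, and the third shows that the two coincide. Under Assumptions 1–3, the same comparison with error terms yields BJR's convergence rates. We have not treated their results on limit distributions (their Theorems 3–5).

## Appendix A. A deterministic bound for the estimated coefficients

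Define
$$\varepsilon\equiv\|\widehat A_*-A_*\|+\sum_{i=0}^I\|\widehat A_i-A_i\|.$$

**Lemma A.1.** *Under Assumption 1 there are positive constants $\varepsilon_0$ and $c$, depending only on $B$ and $\Omega$, with the following property. If $\varepsilon\le\varepsilon_0$, then $\widehat W$ is well defined and, after one relabeling of the estimates,*
$$|\widehat b_{jk}-b_{jk}|\le c\Big(\varepsilon\sum_{\ell=1}^K|b_{j\ell}|+\|\widehat A_j-A_j\|\Big)\qquad\text{for all }j\ge0\text{ and all }k.\tag{A.1}$$

Two devices in the proof are borrowed. Correcting an estimated whitening to an exact one is common in work on moment methods, for example in Hsu and Kakade (2013). Comparing two diagonalizations through the entries of the orthogonal matrix that links them is the idea behind the inequality of Hoffman and Wielandt (1953). For other perturbation results on joint diagonalizers, see Cardoso (1994) and Cai and Li (2017).

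*Proof.* Throughout, $O(\varepsilon)$ denotes a term whose norm is at most $\varepsilon$ times a constant that depends only on $B$ and $\Omega$.

*Step 1: two decompositions.* By (2.1), $A_*$ is positive semidefinite of rank $K$. Let $\lambda$ be its smallest positive eigenvalue and take $\varepsilon_0\le\lambda/2$. Then $v'\widehat A_*v\ge\lambda/2$ for all unit vectors $v$ in the $K$-dimensional column space of $A_*$. By the min–max principle, the $K$ largest eigenvalues of $\widehat A_*$ are at least $\lambda/2$. Hence $\widehat W$ exists, $\|\widehat W\|^2\le2K/\lambda$, and $\widehat W\widehat A_*\widehat W'=\mathrm I_K$.

The $K\times K$ matrix $S\equiv\widehat WB\Omega^{1/2}$ therefore satisfies $SS'=\widehat WA_*\widehat W'=\mathrm I_K+O(\varepsilon)$ and
$$\widehat C_j=SD_jS'+\widehat W(\widehat A_j-A_j)\widehat W',\qquad j\ge0.\tag{A.2}$$
Replace the singular values of $S$ by ones to obtain an orthogonal matrix $Q$. As $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\|S-Q\|\le\|SS'-\mathrm I_K\|=O(\varepsilon)$. So
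$$\widehat C_i=QD_iQ'+O(\varepsilon),\qquad i\le I.\tag{A.3}$$
The criterion (2.2) is thus $O(\varepsilon^2)$ at $Q$. It is no larger at $\widehat U$, and so also
$$\widehat C_i=\widehat U\widehat D_i\widehat U'+O(\varepsilon),\qquad i\le I.\tag{A.4}$$

*Step 2: matching.* Let $R\equiv\widehat U'Q$, an orthogonal matrix with entries $r_{k\ell}$. Computing $\widehat U'\widehat C_iQ$ from (A.3) and from (A.4) gives $RD_i=\widehat D_iR+O(\varepsilon)$. Write $b_\ell$ for the $\ell$th column of $B$, and $\widehat b_k\equiv(\widehat b_{0k},\dots,\widehat b_{Ik})'$. The $(k,\ell)$ entries of these equations read
$$r_{k\ell}\,(\widehat b_k-b_\ell)=O(\varepsilon).\tag{A.5}$$

Each column of $R$ has unit length. So for each $\ell$ there is a $k$ with $|r_{k\ell}|\ge K^{-1/2}$, and for this $k$ we have $\widehat b_k=b_\ell+O(\varepsilon)$. The $b_\ell$ are distinct, so different $\ell$ receive different $k$ if $\varepsilon_0$ is small enough. Reorder the columns of $\widehat U$ so that $\widehat b_k=b_k+O(\varepsilon)$ for every $k$.

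For $k\ne\ell$ and $\varepsilon_0$ small enough, $\|\widehat b_k-b_\ell\|\ge\|b_k-b_\ell\|/2>0$. Then (A.5) gives $r_{k\ell}=O(\varepsilon)$, and consequently $r_{kk}^2=1-\sum_{\ell\ne k}r_{k\ell}^2=1+O(\varepsilon)$. The entries of $Z\equiv\widehat U'S=R+O(\varepsilon)$ thus satisfy
$$z_{k\ell}^2=\delta_{k\ell}+O(\varepsilon),\tag{A.6}$$
where $\delta_{k\ell}$ is Kronecker's delta.

*Step 3: all coefficients.* Let $\widehat u_k$ be the $k$th column of $\widehat U$. By (A.2), for every $j\ge0$,
$$\widehat b_{jk}=\widehat u_k'\widehat C_j\widehat u_k=\sum_{\ell=1}^Kz_{k\ell}^2\,b_{j\ell}+\widehat u_k'\widehat W(\widehat A_j-A_j)\widehat W'\widehat u_k .$$
The last term is at most $(2K/\lambda)\|\widehat A_j-A_j\|$ in absolute value. Together with (A.6), this proves (A.1). $\square$

## Appendix B. Proof of Theorem 2

Let $\mu\equiv\max_k\int(\pi\rho)^2f_k$, which is finite by Assumption 3. Each entry of $\widehat A_j$ is a mean of $N$ i.i.d. terms. Each term is an average of products of three factors of the form $\chi_i(y_t)\rho(y_t)$, taken at distinct measurements. By conditional independence and Assumption 2, each product has second moment at most $\mu^3$. By Jensen's inequality, so does their average. The same reasoning applies to $\widehat A_*$ with two factors. Hence
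$$\mathbb E\|\widehat A_j-A_j\|^2\le\frac{(I+1)^2\mu^3}{N}\quad(j\ge0),\qquad\mathbb E\|\widehat A_*-A_*\|^2\le\frac{(I+1)^2\mu^2}{N}.$$

Markov's inequality gives $\varepsilon=O_P(N^{-1/2})$ and $\sum_{j=0}^J\|\widehat A_j-A_j\|^2=O_P(J/N)$. In particular, Lemma A.1 applies with probability tending to one. On that event, square (A.1), sum over $j$, and use $\sum_jb_{j\ell}^2=\|f_\ell\|_2^2$ to obtain
$$\Delta_k^2\equiv\sum_{j=0}^J(\widehat b_{jk}-b_{jk})^2\le2c^2\Big(K\varepsilon^2\sum_{\ell=1}^K\|f_\ell\|_2^2+\sum_{j=0}^J\|\widehat A_j-A_j\|^2\Big)=O_P(J/N).$$

Orthonormality and the Cauchy–Schwarz inequality give, respectively,
$$\|\widehat f_k-f_k\|_2^2\le\Delta_k^2+\|\operatorname{Proj}_J[f_k]-f_k\|_\infty^2\int\rho$$
and
$$\|\widehat f_k-f_k\|_\infty\le\zeta_J\Delta_k+\|\operatorname{Proj}_J[f_k]-f_k\|_\infty .$$
Both rates now follow from Assumption 3. $\square$
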